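# WHAT MUST THE DATA COVER TO LEARN WHEN TO LAUNCH INFERENCE?

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-chunking controller with inference latency must decide when to call its generator. Anonymous (2026) learns this decision offline, with a guarantee that requires the data to cover physical states, action buffers and launch decisions jointly. We show that covering physical state–action pairs is enough. Our learner fits no dynamics model. It pairs each logged transition with the buffer on which a candidate critic looks worst, and completes that transition by calling the generator offline.

From $N$ trajectories of length $H$, it competes with each policy in a given class up to $O(H\epsilon+H\sqrt{C\beta/N}+H^2C\beta/N)$. Here $C$ is that policy's physical density ratio, $\beta$ is logarithmic in the class sizes, and $\epsilon$ is the completeness error. Both statistical terms have matching lower bounds under positive latency. The result holds under a weaker completeness assumption than the earlier one, and it removes the earlier expert and imitation terms when chunks are optimized too. In the same setting, a learner that treats the meta-control problem as a black box can need exponentially many trajectories.

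## 1 Introduction

A chunking policy writes several future actions into a buffer, and the robot executes buffered actions while the next chunk is computed. Anonymous (2026) casts the choice between waiting and launching inference as a semi-MDP (SMDP) and solves it by fitted Q-iteration. Their Theorem 1 bounds the sub-optimality by a constant times $\mathcal B_{\rm exp}+\mathcal B_{\rm imit}+\mathcal B_{\rm est}$. The first two terms measure the quality of the generator. The third is

$$
\mathcal B_{\rm est}=\sum_{k=1}^H\kappa_k\Big[\epsilon+\inf_{0<\zeta\le H}\Big(H^2\max_{u}\frac{\log\mathcal N_k(\zeta)+\log(4H/\delta)}{n_{k,u}}+H\zeta\Big)^{1/2}\Big].\tag{1}
$$

Here $\mathcal N_k$ is a covering number of the critic classes, and $n_{k,u}$ counts samples of meta action $u$ at decision $k$. The coefficient $\kappa_k$ measures distribution shift on state–buffer–decision tuples, for both the optimal and the learned meta policy.

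This coverage requirement is demanding. There are exponentially many buffers in the chunk length, and changing the launch times changes which ones occur. Logs of the usual immediate-launch rule contain no voluntary waits, so (1) does not apply to them. Applying a sharper offline RL theorem to the SMDP leaves the requirement in place.

However, the physical system, or *plant*, only sees the action being executed. A logged transition is therefore a valid sample for every buffer that prescribes that action. The difficulty is that a new policy correlates states and buffers in an unknown way, so we do not know which buffers to train on. We ask:

*Can launch timing be learned without a dynamics model from data that cover only physical states and actions?*

We answer affirmatively, with the following contributions.

- We introduce worst-case buffer relabeling and prove a bound under physical coverage of a single policy (Theorem 1). The chunk length and the delay enter only through the function classes and the physical coverage.
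- Under the assumptions behind (1), we replace the estimation term of order $\kappa H^2/\sqrt N$ by one with leading order $H\sqrt{C/N}$ at constant delay. We also replace $\kappa H\epsilon$ by $H\epsilon$. Optimizing the chunks removes $\mathcal B_{\rm exp}$ and $\mathcal B_{\rm imit}$ (Corollary 1).
- We prove that both statistical terms are necessary (Theorem 2). We also show that offline access to the generator cannot be dropped, and that completeness for the plant alone is insufficient (Propositions 1 and 2).

## 2 Related Work

**Offline RL with value functions.** Bound (1) follows the fitted value iteration analysis of Munos & Szepesvári (2008). Xie et al. (2021) obtain single-policy coverage by maximizing a pessimistic value over a set of consistent critics, and we use their selection rule. Zanette & Wainwright (2022) build such sets from test functions. Amortila et al. (2024) prevent coverage from multiplying the approximation error by regressing only where candidates disagree. Our threshold uses their idea.

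Di et al. (2024) obtain variance-weighted rates under uniform coverage, using second-moment completeness as in Agarwal et al. (2023). For i.i.d. transitions, ordinary completeness costs an extra horizon factor (Xi & Xie, 2026). Under partial coverage, completeness for the optimality operator alone is insufficient (Liu et al., 2026). When applied to launch timing, all the offline guarantees above measure coverage on meta states.

**Model-based RL and delays.** Given a class of transition models, pessimistic likelihood methods need only single-policy coverage and can attain sharp horizon dependence (Uehara & Sun, 2022; Wang et al., 2024). Fitting such a model to the plant would also avoid buffer coverage. For tabular systems with delayed observations, Chen et al. (2024) likewise avoid paying for the augmented state space. To our knowledge, no corresponding guarantee was known for general value-function classes.

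**Relabeling and testing.** Reusing a transition under other values of a known state component appears in virtual experience (Mastronarde & van der Schaar, 2011), hindsight replay (Andrychowicz et al., 2017) and reward machines (Toro Icarte et al., 2022). Bouteiller et al. (2021) resample action buffers under random delays. We instead choose the buffer separately for each test, which controls the maximum residual over buffers. Our statistic is a betting product (Waudby-Smith & Ramdas, 2024). Our concave potential is a form of the total-variance argument (Azar et al., 2013).

## 3 Meta Control with a Pre-Written Buffer

We use the model of Anonymous (2026). The plant has horizon $H\ge2$, initial state $s_1$, kernels $P_h$ and rewards $r_h\in[0,1]$. At time $h$ it executes entry $B[h]$ of a time-indexed buffer.

When no inference is pending, a meta policy chooses a feasible action in $\{\mathsf{wait},\mathsf{launch}\}$. A launch at time $h$ draws a length-$L$ chunk $z\sim\pi_{{\rm chunk},h}(\cdot\mid s_h,B)$ and an integer delay $\ell\ge0$ whose law may depend on $s_h$. At time $h+\ell$, a fixed rule replaces $B$ by $\mathsf{Write}_{h+\ell}(B;z,h)$, leaving earlier entries unchanged.

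**Interaction protocol.** For the analysis, we perform the write at launch time. This changes no action before time $h+\ell$. It reveals nothing to the meta policy, which makes no further decision before then. A chunk that returns after time $H$ is ignored.

A *record* is a triple $b=(B,\lambda,\ell)$ containing this pre-written buffer, the last launch time and its delay. Write $b[h]=B[h]$. The initial record $b_0$ has $\lambda=0$. A record is *free* at time $h$ if $\lambda=0$ or $h\ge\lambda+\ell$.

If $b_{h-1}$ is free and the meta policy launches, then $b_h=(\mathsf{Write}_{h+\ell}(B;z,h),h,\ell)$ for newly drawn $z$ and $\ell$. Otherwise $b_h=b_{h-1}$. A *controller* $\pi=(\pi_{\rm chunk},\pi_{\rm meta})$ thus defines kernels $K^\pi_h$ with

$$
b_h\sim K_h^\pi(\cdot\mid s_h,b_{h-1}),\qquad a_h=b_h[h],\qquad s_{h+1}\sim P_h(\cdot\mid s_h,a_h).
$$

Sampling $K_h^\pi$ requires running and timing the generator, but no interaction with the plant. We allow the learner to do this offline.

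**Value functions.** A *critic* is a sequence of functions with $0\le f_h(s,b)\le H-h+1$ and $f_{H+1}=0$. Define

$$
(\mathcal T^\pi f)_h(s,b)=r_h(s,b[h])+\mathbb E f_{h+1}(s',b'),\qquad s'\sim P_h(\cdot\mid s,b[h]),\quad b'\sim K^\pi_{h+1}(\cdot\mid s',b).
$$

Let $Q^\pi=\mathcal T^\pi Q^\pi$. The expected return is $J(\pi)=\mathbb E^\pi Q_1^\pi(s_1,b_1)$. Empty entries are never executed, so we set critics and backups to zero where $b[h]$ is empty.

**Data and physical coverage.** We observe $N$ i.i.d. physical trajectories from an unknown, possibly history-dependent logging policy. It may use a different generator or delay law. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data, and let $\rho_h^\pi$ be its law under $\pi$. Set $w_h^\pi=d\rho_h^\pi/d\mu_h$, with value $\infty$ on the singular part, and define

$$
p^\pi(C)=\mathbb P^\pi\big(w_h^\pi(s_h,a_h)>C\text{ for some }h\big).
$$

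When the logger uses the same generator and delay law, a density ratio of at most $C$ on meta state–action pairs implies $p^\pi(C)=0$. Indeed, $(s_h,a_h)$ is obtained from those pairs by a fixed kernel.

**Assumption 1 (Restricted completeness).** *The learner has a finite controller class $\Pi$, finite critic classes $\mathcal F,\mathcal G$, and a number $\epsilon\ge0$ such that, in the supremum norm:*

*(i) For every $\pi\in\Pi$, some $f^\pi\in\mathcal F$ is within $\epsilon$ of $Q^\pi$.*

*(ii) For every $\pi\in\Pi$ and $f\in\mathcal F$, some $g_1,g_2\in\mathcal G$ are within $\epsilon$ of $\mathcal T^\pi f$ and $\mathcal T^\pi(f^2/(2H))$, respectively.*

Anonymous (2026) assumes completeness for *all* bounded continuation values. Appendix B.2 shows that this implies Assumption 1. It also shows that their assumption forces the log covering number to be at least proportional to the number of buffers. Assumption 1 does not, as two examples show.

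- **Finite families.** Take any $D$ candidate instances and list their value functions and backups. This gives $\epsilon=0$, $|\mathcal F|\le D|\Pi|$ and $|\mathcal G|\le2D^2|\Pi|^2$.
- **Linear systems with unknown noise laws.** Take linear dynamics and an affine generator, both with additive noise on compact domains. Suppose rewards are quadratic, writes overwrite, the delay is constant, and launch schedules are state-independent. Nets of quadratic and quartic polynomials then suffice. Their log-sizes are polynomial in $H$, the dimensions and $\log(1/\epsilon)$, although the buffers form a continuum.

We assume that the maxima over records below have measurable selectors. This is automatic for finitely many primitive actions.

## 4 Why Relabeling Matters

### 4.1 Logged Buffers Are Not Enough

No guarantee for a learner that sees only SMDP trajectories can be polynomial in the horizon, physical coverage and log class size.

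**Proposition 1 (Black-box learning).** *For every $n\ge1$, there are $2^n$ instances with $H=2n+4$, $L=n+3$ and delay one, with the following properties.*

- *Common classes of log-size $O(n)$ satisfy Assumption 1 with $\epsilon=0$ and contain each optimal meta policy $\pi^\dagger$.*
- *Every logging meta policy gives $p^{\pi^\dagger}(2)=0$.*
- *Any learner that sees the generator only through $N$ trajectories, even adaptively collected, has on some instance*

$$
\mathbb E[J(\pi^\dagger)-J(\widehat\pi)]\ge\frac H4\big(1-(N+1)2^{-n}\big).
$$

The proof is in Appendix A. On these instances, Theorem 1 needs only polynomially many trajectories, including when the logs use immediate launching.

### 4.2 An Example with Averaged Relabeling

A natural remedy is to average the squared loss over a fixed distribution $\nu$ on buffers. This can still require exponentially many samples in the chunk length.

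Suppose $M\ge2$ records prescribe the logged action. Choose $b^\star$ with $\nu(b^\star)\le1/M$. For an unknown sign $\sigma$, let the next state be $(y_1,y_2)\in\{\pm1\}^2$, with $y_1=\sigma$ and $\mathbb Ey_2=\sigma/\sqrt M$. Let the centered regression target be $y_1$ at $b^\star$ and $y_2$ at every other record. Least squares over the two possible regression functions selects the sign of

$$
\nu(b^\star)\,\bar y_1+(1-\nu(b^\star))\,\bar y_2/\sqrt M,
$$

where bars denote sample means.

For odd $N<\sqrt M/2$, the second term dominates because $|\bar y_2|\ge1/N$. The observations of $y_2$ are within total variation $N/(2\sqrt M)<1/4$ of fair coins. The selected sign is therefore wrong with probability at least $1/4$. In contrast, one sample identifies $\sigma$ at $b^\star$, where the two candidates disagree most.

## 5 Learning a Meta-Control Policy from Physical Transitions

### 5.1 Pessimistic Learning with Worst-Case Buffer Relabeling

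Define

$$
\psi_\gamma(v)=v-\gamma v^2,\qquad \Gamma=\Big\{\frac{2^{-j}}{4H}:0\le j\le\lceil\log_2N\rceil\Big\},\qquad \beta=\log\frac{5|\Pi||\mathcal F||\mathcal G|^2|\Gamma|}{\delta}.
$$

A *test* is a triple $(\gamma,g_1,g_2)\in\Gamma\times\mathcal G^2$. Its score for a critic $f$ is

$$
\varphi=g_1-2\gamma Hg_2-\psi_\gamma(f)-4\epsilon.\tag{2}
$$

For the right $g_1,g_2$, a positive score means that $f$ is below its backup even after a variance penalty.

**Algorithm 1: Worst-Case Buffer Relabeling**

**Require:** Physical trajectories; classes $\Pi,\mathcal F,\mathcal G$; parameters $\epsilon,\delta$.

1. For each $\pi\in\Pi$, $f\in\mathcal F$ and test, process every logged transition $(h,s,a,r,s')$:
   - Choose $b$ maximizing $\varphi_h(s,b)$ subject to $b[h]=a$.
   - If $h<H$, draw a fresh $b'\sim K_{h+1}^\pi(\cdot\mid s',b)$.
   - Set $Y=r+f_{h+1}(s',b')$, $\bar f=f_h(s,b)+2\epsilon$, and
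   $$X=\tfrac\gamma2\,\psi_\gamma'(\bar f)\,(Y-\bar f)\,\mathbf 1\{\varphi_h(s,b)>0\}.$$
2. Accept $f$ for $\pi$ if, for every test, the product of $1+X$ over all transitions is at most $e^\beta$.
3. Let $\widehat v(\pi,f)$ average $f_1(s_1,b)$ over $N$ draws $b\sim K_1^\pi(\cdot\mid s_1,b_0)$.
4. Return $\widehat\pi\in\Pi$ maximizing $\min\{\widehat v(\pi,f):f\text{ accepted for }\pi\}$, with an empty minimum set to zero.

The algorithm never reads a logged buffer or launch decision.

### 5.2 Performance Analysis

For a controller $\pi$, let

$$
\mathcal B_{\rm phys}(\pi)=\inf_{C\ge1}\Big\{14H\sqrt{\frac{C\beta}{N}}+\frac{2H^2C\beta}{N}+H\,p^\pi(C)\Big\}.
$$

**Theorem 1 (Sub-optimality under physical coverage).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\pi\in\Pi$,*

$$
J(\pi)-J(\widehat\pi)\le7H\epsilon+\mathcal B_{\rm phys}(\pi).
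$$

Appendix B.1 gives the proof. Its main step bounds the expected *maximum over buffers* of a Bellman residual. This controls every possible dependence between buffer and state. It needs no union bound over buffers, because the critic and the test determine the maximizing buffer.

We now compare directly with (1). Let $V^\star$ be the optimal return over all controllers, attained by $(\pi^\star_{\rm chunk},\pi^\star_{\rm meta})$. For an expert generator $\pi^{\rm exp}_{\rm chunk}$, the generator terms of Anonymous (2026) are

$$
\mathcal B_{\rm exp}=H\sum_h\mathbb E^{\pi^\star_{\rm chunk},\pi^\star_{\rm meta}}\,\mathsf d_{\rm TV}(\pi^\star_{{\rm chunk},h},\pi^{\rm exp}_{{\rm chunk},h}),
$$

$$
\mathcal B_{\rm imit}=H\sum_h\mathbb E^{\pi^{\rm exp}_{\rm chunk},\pi^\star_{\rm meta}}\,\mathsf d_{\rm TV}(\pi^{\rm exp}_{{\rm chunk},h},\pi_{{\rm chunk},h}),
$$

with both generators evaluated at the current state and buffer.

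Their Assumptions 1 and 2 supply classes $\mathcal F_k^{\sf wait},\mathcal F_k^{\sf launch}$ of functions of the context $(h,s,B,\lambda)$, clipped to $[0,H-h+1]$. For every continuation $V$ in that range, $\mathcal F_k^u$ contains a function within $\epsilon_0$ of the SMDP backup of $V$ under action $u$. We take this supremum norm over all contexts at which the backup is defined.

Fix any $k$ and $\zeta>0$. Let $\mathcal N$ bound the proper $\zeta$-covering numbers of these two classes, set $\eta=\epsilon_0+\zeta$, and let $m$ be the number of possible delays.

Let $\Pi^\dagger_\eta$ contain the meta policies for the fixed generator that always choose an action within $2\eta$ of the best optimal Q-value. Define $\Pi^\star_\eta$ in the same way for controllers that also choose the chunk. These policies deviate from optimal ones only at near-ties.

**Corollary 1.** *Under Assumptions 1 and 2 of Anonymous (2026), Algorithm 1 can be run with $\beta\le5m\log\mathcal N+\log(5|\Gamma|/\delta)$ to give either of the following, with probability at least $1-\delta$.*

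*(a) With the generator frozen, it returns a meta policy greedy for a wait critic and a launch critic, and*

$$
V^\star-J(\widehat\pi)\le\mathcal B_{\rm exp}+\mathcal B_{\rm imit}+9H\eta+\sup_{\pi\in\Pi_\eta^\dagger}\mathcal B_{\rm phys}(\pi).
$$

*(b) If the delay law is known and the chunks may also be optimized, it returns a controller with*

$$
V^\star-J(\widehat\pi)\le9H\eta+\sup_{\pi\in\Pi_\eta^\star}\mathcal B_{\rm phys}(\pi).
$$

The proof is in Appendix B.2. Relative to (1), there is no condition on $n_{k,u}$ and no coverage requirement on buffers or on the learned policy. Coverage no longer multiplies the approximation error. The leading horizon factor falls from $H^2$ to $H\sqrt m$, with $m=1$ for constant delay.

The coefficients $\kappa_k$ are class-restricted and can be smaller than density ratios, so the two bounds are not ordered on every instance. Proposition 1 shows that the gain over any black-box method can be exponential.

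## 6 Lower Bounds

Both statistical terms in Theorem 1 are necessary.

**Theorem 2 (Matching lower bound).** *Fix a constant delay $\Delta\ge1$, a horizon $H\ge8(\Delta+1)$, a number $C\ge8$, and integers $d,N\ge1$. There is a family of instances with a common known generator and common classes of log-size $O(d)$ satisfying Assumption 1 with $\epsilon=0$. Each instance has an optimal meta policy $\pi^\dagger\in\Pi$ with $p^{\pi^\dagger}(C)=0$. Every learner returning a meta policy has, on some instance,*

$$
\mathbb E[J(\pi^\dagger)-J(\widehat\pi)]\ge c\min\Big\{H,\ H\sqrt{\frac{Cd}{N}}+\frac{H^2Cd}{N}\Big\},
$$

*where $c>0$ is absolute. The square-root term is necessary even when the logger is a meta policy for the same generator.*

At constant confidence, this matches Theorem 1 up to constants and the additive $\log\log N$ inside $\beta$.

Although coverage can ignore the buffer, completeness cannot.

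**Proposition 2 (Completeness for the plant is insufficient).** *For every $n\ge1$, there is a family with $H=n+8$, $L=n+4$, delay one and a common known generator, in which every meta policy has $p^\pi(2)=0$. For each $\epsilon\in(0,1]$, one class of functions of $(h,s,a)$, with log-size $\operatorname{poly}(H,1/\epsilon)$, approximates $r_h+P_hv_{h+1}$ within $\epsilon$ for every instance and all $0\le v\le H$. Nevertheless, every learner returning a meta policy has expected loss at least $\frac H8(1-N2^{-n})$ on some instance.*

Both proofs are in Appendix C.

## 7 Conclusion

Launch timing can be learned at the optimal statistical rate from physical coverage alone, without a dynamics model. The key is to test each critic on the buffers where it appears least consistent.

The guarantee counts plant trajectories. Algorithm 1 enumerates the classes, can make exponentially many offline generator calls, and needs an upper bound on $\epsilon$. An efficient implementation remains open, as does the optimal dependence of the approximation term on the delay.

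## A Proof for Section 4

In all our constructions, the initial buffer contains zeros and a returned chunk overwrites the entries it covers from its return time onward. The generator copies the current buffer except where specified.

*Proof of Proposition 1.* The plant has a single state until time $n+2$. At that time, action $a\in\{0,1\}$ leads to an absorbing state paying $a$ per step. The return is $aH/2$.

The generator is indexed by $\sigma\in\{0,1\}^n$. A launch at time $h\le n$ sets entry $n+2+h$ to one. The buffer thus stores the word $u\in\{0,1\}^n$ of launch decisions.

At time $n+1$, launching is forced. The generator reads $u$ and erases it. It sets entry $n+2$ to one if $u=\sigma$, and to a fair coin otherwise. After that, only waiting is feasible. Hence

$$
J(\pi)=\tfrac H4\big(1+\mathbb P^\pi(u=\sigma)\big).
$$

The optimal policy produces a single physical trajectory. Every meta policy produces that trajectory with probability at least $1/2$, so $p^{\pi^\dagger}(2)=0$. Take $\Pi$ to be the $2^n$ launch words and use the finite-family classes of Section 3.

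Draw $\sigma$ uniformly. Couple the learner's interaction with one in which the generator always uses a fair coin, counting the evaluation of $\widehat\pi$ as episode $N+1$. The two interactions agree until the word $\sigma$ is played. In the second interaction, all played words are independent of $\sigma$. The evaluation episode therefore plays $\sigma$ with probability at most $(N+1)2^{-n}$. ∎

## B Proofs and Details for Section 5

### B.1 Proof of Theorem 1

Assume $\epsilon\le1/2$, since otherwise the bound exceeds $H$. Write $\psi=\psi_\gamma$. On $[0,2H]$ we have $\psi\ge0$ and $0\le\psi'\le1$. Since $Y\in[0,H]$ and $\bar f\in[0,2H]$, we also have $|X|\le\gamma H\le1/4$.

For a fixed controller, critic and test, order the transitions by trajectory and then by time. Let $\mathbb E_{i,h}$ condition on the data through $(s_{i,h},a_{i,h})$ and on the offline draws for earlier transitions. The selected record $b$ is determined by this information. Because $b[h]=a_{i,h}$, the pair $(s',b')$ has exactly the law in the definition of $\mathcal T^\pi$ at $(s_{i,h},b)$.

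**Step 1: Accurate critics are accepted.** The operator $\mathcal T^\pi$ is nonexpansive and fixes $Q^\pi$. Thus $\|\mathcal T^\pi f^\pi-f^\pi\|_\infty\le2\epsilon$.

For $f=f^\pi$, it follows that $\mathbb E_{i,h}Y\le\bar f$ and $\mathbb E_{i,h}X\le0$. The positive product $\prod(1+X)$ has expectation at most one. By Markov's inequality, each test rejects $f^\pi$ with probability at most $e^{-\beta}$.

**Step 2: One test controls all buffers.** Fix $(\pi,f,\gamma)$ and choose $g_1,g_2$ as in Assumption 1(ii). This choice does not depend on the data. Define

$$
D=\mathcal T^\pi f-2\gamma H\,\mathcal T^\pi\big(f^2/(2H)\big)-\psi(f).
$$

Expanding the backups gives

$$
D_h(s,b)=(1-2\gamma H)r_h(s,b[h])+\mathbb E\psi(f_{h+1}(s',b'))-\psi(f_h(s,b)).\tag{3}
$$

Since $2\gamma H\le1/2$, the score (2) satisfies $|\varphi+4\epsilon-D|\le3\epsilon/2$. In particular,

$$
\varphi+2\epsilon\le D\le\varphi+6\epsilon.\tag{4}
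$$

Let

$$
\Phi_h(s,a)=\max\Big\{0,\ \max_{b:\,b[h]=a}\varphi_h(s,b)\Big\}\in[0,H].
$$

Consider a transition with $\Phi_h(s,a)>0$. Since $\psi'\ge1-2\gamma H$ on $[0,H]$,

$$
\psi(Y)\ge(1-2\gamma H)r+\psi(f_{h+1}(s',b')).
$$

Also $\psi(\bar f)\le\psi(f_h(s,b))+2\epsilon$. Equations (3) and (4) therefore give

$$
\mathbb E_{i,h}[\psi(Y)-\psi(\bar f)]\ge D_h(s,b)-2\epsilon\ge\Phi_h(s,a).\tag{5}
$$

Using $\psi'(\bar f)^2\le1$ and the exact quadratic expansion of $\psi$,

$$
X-2X^2\ge\tfrac\gamma2\big[\psi'(\bar f)(Y-\bar f)-\gamma(Y-\bar f)^2\big]=\tfrac\gamma2\big[\psi(Y)-\psi(\bar f)\big].
$$

Now $(1+X)^{-1}\le1-X+2X^2$, so (5) implies

$$
\mathbb E_{i,h}(1+X)^{-1}\le\exp\big(-\gamma\Phi_h(s_{i,h},a_{i,h})/2\big).
$$

This also holds when $\Phi_h=0$, since then $X=0$.

Put $Z_i=\sum_h\Phi_h(s_{i,h},a_{i,h})$. Iterating the last inequality shows that $\exp(\frac\gamma2\sum_iZ_i)\prod(1+X)^{-1}$ has expectation at most one. Except with probability $e^{-\beta}$, it is at most $e^\beta$. On that event, acceptance of $f$ implies $\sum_iZ_i\le4\beta/\gamma$.

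The variables $Z_i$ are i.i.d. in $[0,H^2]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb E\exp\Big(\frac{N\,\mathbb EZ_1}{2H^2}-\frac{\sum_iZ_i}{H^2}\Big)\le1.
$$

Except with probability $e^{-\beta}$, we get $N\mathbb EZ_1\le2\sum_iZ_i+2H^2\beta$. On both events, acceptance implies

$$
\sum_h\mathbb E_{\mu_h}\Phi_h\le\frac{8\beta}{\gamma N}+\frac{2H^2\beta}{N}.\tag{6}
$$

**Step 3: Accepted critics are not too pessimistic.** Let $v(\pi,f)=\mathbb E^\pi f_1(s_1,b_1)$ and fix $C\ge1$. Along a trajectory of $\pi$, let $T$ be the first time at which $w_h^\pi(s_h,a_h)>C$, or $H+1$ if there is none. Define

$$
U_h=\mathbb E^\pi\big[\mathbf 1\{T\ge h\}\,\psi(f_h(s_h,b_h))\big],\qquad U_{H+1}=0.
$$

The event $\{T>h\}$ is determined by the history through $(s_h,b_h)$. Nonnegativity of $\psi$ and (3) yield

$$
U_h\ge\mathbb E^\pi\big[\mathbf 1\{T>h\}\psi(f_h)\big]=\mathbb E^\pi\big[\mathbf 1\{T>h\}\big((1-2\gamma H)r_h-D_h\big)\big]+U_{h+1}.
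$$

Since $a_h=b_h[h]$, (4) gives $D_h(s_h,b_h)\le6\epsilon+\Phi_h(s_h,a_h)$. The right side involves only the physical pair. On $\{T>h\}$ its density ratio is at most $C$, so

$$
\mathbb E^\pi[\mathbf 1\{T>h\}D_h]\le6\epsilon+C\,\mathbb E_{\mu_h}\Phi_h.
$$

We also have $v(\pi,f)\ge U_1$ and $H\ge\mathbb E^\pi\sum_{h<T}r_h\ge J(\pi)-Hp^\pi(C)$. Summing over $h$ and applying (6), every accepted $f$ satisfies

$$
J(\pi)-v(\pi,f)\le6H\epsilon+Hp^\pi(C)+2\gamma H^2+\frac{8C\beta}{\gamma N}+\frac{2H^2C\beta}{N}.\tag{7}
$$

**Step 4: Combining the bounds.** By Hoeffding's inequality, $|\widehat v(\pi,f)-v(\pi,f)|\le\xi:=H\sqrt{\beta/(2N)}$ except with probability $2e^{-\beta}$ for each pair. All the failure probabilities sum to at most

$$
\big(|\Pi||\mathcal G|^2|\Gamma|+2|\Pi||\mathcal F||\Gamma|+2|\Pi||\mathcal F|\big)e^{-\beta}\le\delta.
$$

Work on the complementary event, which does not depend on $C$. Given $\pi$, let $f$ minimize $\widehat v(\pi,\cdot)$ among its accepted critics. Since $f^{\widehat\pi}$ is accepted for $\widehat\pi$, the selection rule gives

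$$
J(\widehat\pi)+\epsilon+\xi\ge\widehat v(\widehat\pi,f^{\widehat\pi})\ge\widehat v(\pi,f)\ge v(\pi,f)-\xi.\tag{8}
$$

Set $x=\sqrt{C\beta/N}$. If $x>1/8$, the claimed bound for this $C$ exceeds $H$. Otherwise $\min\Gamma\le2x/H\le\max\Gamma$, so some $\gamma\in\Gamma$ lies in $[x/H,2x/H]$. For this choice,

$$
2\gamma H^2+8x^2/\gamma\le12Hx.
$$

Combine (7) and (8), use $2\xi\le2Hx$, and take the infimum over $C$. ∎

### B.2 Proof of Corollary 1

Assume $\eta<1/2$ and $\mathcal N<\infty$, since otherwise the bounds are trivial. Waiting leaves the buffer and launch time unchanged, so its backup is

$$
(WV)_h(s,b)=r_h(s,b[h])+\int V_{h+1}(s',b)\,P_h(ds'\mid s,b[h]).
$$

**Finiteness of the buffers.** Consider the buffers with nonempty first entry. At time one, the backups of indicators of distinct sets of these buffers are at distance one from each other. Each is within $\eta<1/2$ of a cover element. Hence there are at most $\log_2\mathcal N$ such buffers. In particular, the primitive action set is finite, and the required maximizers exist.

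**Verifying Assumption 1.** Form $\mathcal F=\mathcal G$ by choosing one element of the cover of $\mathcal F_k^{\sf wait}$ for each value of the record's delay $\ell$. Then $|\mathcal F|\le\mathcal N^m$.

For any $0\le V_h\le H-h+1$, apply the completeness assumption of Anonymous (2026) separately for each $\ell$. This shows that $WV$ is within $\eta$ of $\mathcal F$. Each of $Q^\pi$, $\mathcal T^\pi f$ and $\mathcal T^\pi(f^2/(2H))$ equals $WV$, where $V$ is the $K^\pi$-average of a critic. Assumption 1 therefore holds with $\epsilon=\eta$ for every finite controller class.

**Part (a).** Let $\Pi$ contain the greedy policies of all pairs from the wait and launch covers. Then $|\Pi|\le\mathcal N^2$, which gives the bound on $\beta$.

Let $V^\dagger$ be the optimal return for the fixed generator. Both of its optimal SMDP Q-functions are backups of a bounded continuation, so some pair approximates them within $\eta$. The greedy policy $\pi^\circ$ of that pair belongs to $\Pi_\eta^\dagger$. Summing its optimal action gaps over at most $H$ decisions gives $V^\dagger-J(\pi^\circ)\le2H\eta$. Theorem 1 now yields

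$$
V^\dagger-J(\widehat\pi)\le9H\eta+\mathcal B_{\rm phys}(\pi^\circ).
$$

It remains to show $V^\star-V^\dagger\le\mathcal B_{\rm exp}+\mathcal B_{\rm imit}$. This is the generator comparison of Anonymous (2026), which we recall in coupling form.

Run two generators under $\pi^\star_{\rm meta}$ with shared randomness, coupling their chunks maximally at each launch. The probability that the runs separate is at most the expected sum of total variation distances along the first run. Their returns differ by at most $H$. Apply this to $(\pi^\star_{\rm chunk},\pi^{\rm exp}_{\rm chunk})$ and then to $(\pi^{\rm exp}_{\rm chunk},\pi_{\rm chunk})$. Finally, use $J(\pi_{\rm chunk},\pi^\star_{\rm meta})\le V^\dagger$.

**Part (b).** For each $f\in\mathcal F$, define a controller that maximizes the following scores over feasible choices at a free record. Waiting has score $f_h(s,b)$. Launching chunk $z$ has score

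$$
\mathbb E_\ell\, f_h\big(s,(\mathsf{Write}_{h+\ell}(B;z,h),h,\ell)\big).
$$

The selected chunk depends only on $(h,s,B)$. The launch decision may also use the previous launch time and delay, both already observed. There are at most $\mathcal N^m$ such controllers, which gives the bound on $\beta$.

By dynamic programming, the optimal value of a state and its updated record has the form $WV$ for a bounded $V$. It is therefore within $\eta$ of some $f\in\mathcal F$. The associated controller belongs to $\Pi^\star_\eta$ and has return at least $V^\star-2H\eta$. Apply Theorem 1 to it. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 2

**Construction.** Let $K=\lfloor H/8\rfloor$, $t_0=2\Delta+2$ and $t_k=t_0+2k$. Instances are indexed by $\sigma\in\{0,1\}^d$ and use parameters $q,\theta\in(0,1]$.

The primitive actions are $0,1,2$, and $L=\Delta+1$. A launch at time $h$ sets entry $h+\Delta$ to one. Launching is feasible only at times $1$ and $\Delta+2$. The plant evolves as follows, with unlisted actions acting like action $0$.

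1. There is a single state through time $\Delta+1$. At that time, action $1$ leads to an absorbing zero-reward state. Action $0$ produces each context $j\in\{1,\dots,d\}$ with probability $q/d$, and otherwise leads to the zero-reward state.
2. The context is kept until time $t_0$. The action $u\in\{0,1\}$ at that time leads to $\mathsf{idle}(j,u)$.
3. Under action $0$, an idle state moves to $\mathsf{test}(j,u)$ at time $t_k$ with probability $1/(K-k+1)$, for $1\le k\le K$. Otherwise it stays idle. The test time is thus uniform on $t_1,\dots,t_K$.
4. At a test state, action $0$ leads to $\mathsf{result}(j,u,y)$. The bit $y$ has mean $(1+\theta)/2$ if $u=\sigma_j$, and $(1-\theta)/2$ otherwise.
5. At a result state, action $0$ leads to an absorbing state paying $y$ in each of the last $\lceil H/4\rceil$ steps. All other rewards are zero.
6. Action $2$ sends idle and result states to their test state. At a test state, it produces a result with a fair bit $y$.

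Meta policies never play action $2$. They reach an absorbing state by time $t_K+2\le H/2+2$, before payments begin.

Let $\Pi$ contain the $2^d$ policies that wait at time one and choose $u$ as a function of $j$. The optimal policy chooses $u=\sigma_j$. The finite-family classes of Section 3 have log-size $O(d)$.

Launching at time one gives zero return and cannot help. A wrong choice at context $j$ costs at least $q\theta H/(4d)$. Suppose that changing one bit of $\sigma$ changes the data law by at most $1/2$ in total variation. Under a uniform prior, each choice is then wrong with probability at least $1/4$. This is Assouad's argument (Tsybakov, 2009), and it gives average loss at least

$$
q\theta H/16.\tag{9}
$$

**The square-root term.** Set $q=1$ and $\theta=\frac14\min\{1,\sqrt{Cd/N}\}$. The logger is the meta policy that waits at time one with probability $2/C$ and chooses $u$ by a fair coin. Every optimal-policy trajectory has likelihood ratio at most $C$, so $p^{\pi^\dagger}(C)=0$.

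The two result distributions have KL divergence $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$. Changing one bit therefore gives data KL divergence at most $8N\theta^2/(Cd)\le1/2$. Pinsker's inequality and (9) give loss at least

$$
\tfrac H{64}\min\{1,\sqrt{Cd/N}\}.
$$

**The second term.** Set $\theta=1$ and $q=\min\{1,CKd/(4N)\}$. The logger chooses one of three modes at the start of each episode. It always chooses $u$ by a fair coin and otherwise plays $0$, except as follows.

- With probability $4/C$, it plays action $2$ at the test state.
- With probability $2/(CK)$, it plays action $2$ at idle and result states, so that it tests the same context at every $t_k$.
- Otherwise, it plays action $1$ at time $\Delta+1$.

The first mode covers all optimal state–action pairs except $(\mathsf{test},0)$ with ratio at most $C$. It loses only a factor of two for $u$ and another for $y$. At time $t_k$, the pair $(\mathsf{test}(j,\sigma_j),0)$ has optimal-policy probability $q/(dK)$. The second mode gives it probability $q/(CdK)$. Hence $p^{\pi^\dagger}(C)=0$.

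Only second-mode episodes with context $j$ depend on $\sigma_j$. The probability that any occurs is at most $2Nq/(CKd)\le1/2$. By (9) and $K\ge H/16$, the loss is at least

$$
\tfrac H{1024}\min\{1,HCd/N\}.
$$

Choose whichever of the two families gives the larger bound. ∎

### C.2 Proof of Proposition 2

Let $M=2^n$ and index the instances by $\sigma\in\{\pm1\}^M$. At time two, the state is a uniform index $j\in\{1,\dots,M\}$. At time three, it is $y\in\{\pm1\}^M$, with $y_j=\sigma_j$ and all other coordinates independent and uniform. At time four, the state is fixed. Action $a\in\{0,1\}$ then leads to an absorbing state paying $a$ per step.

The only meta choice is at time two. A launch writes a flag and the $n$ bits of $j$ into entries $5,\dots,n+5$. Launching is forced at time three, and waiting is forced at all remaining times.

At time three, the generator reads and erases those entries. It sets entry four to $\mathbf 1\{y_j=1\}$ if the flag was set, and to a fair coin otherwise. The logger launches at time two with probability $1/2$, so every meta policy has density ratio at most two.

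**Physical completeness.** At every time other than two, a physical backup is described by a constant number of values. At time two, it is

$$
j\longmapsto c_0+\sigma_jc_j,\qquad c_0=\mathbb Ev_3(y),\quad c_j=\mathbb E[y_jv_3(y)],
$$

where the expectations use uniform $y$. Bessel's inequality gives $\sum_{j\ge1}c_j^2\le H^2$. Thus at most $4H^2/\epsilon^2$ of the numbers $\sigma_jc_j$ exceed $\epsilon/2$ in absolute value.

Record their positions, round them and $c_0$ to accuracy $\epsilon/2$, and discard the rest. Together with grids for the other times, this gives an $\epsilon$-cover independent of $\sigma$. Its log-size is

$$
O\big(H^2\epsilon^{-2}(n+\log(H/\epsilon))\big).
$$

**Loss.** Draw $\sigma$ uniformly. With probability at least $1-N/M$, the evaluation index $j$ does not occur at time two in any logged trajectory. In that case, $\sigma_j$ is independent of the data and the launch decision is wrong with probability $1/2$. A wrong decision costs $(H-4)/2\ge H/4$. The average loss is therefore at least $\frac H8(1-N/M)$. ∎
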